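# The Critical Window for Local Regret Minimization in Self-Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-smoothed prox-grad methods guarantee local regret $O(T/w^2)$ against any adversary, where $T$ is the horizon and $w$ the length of the sliding window. We ask how long the window must be before the players of a fixed game can improve on this rate. If each loss is $\mu$-strongly convex in the player's own action, the answer is essentially $1/\mu$. Beyond this length, an uncoupled optimistic method has regret $O(1/w+T/(\mu^2w^4))$, and coordinated players can keep their regret bounded. Below it, the exponent $2$ cannot be improved efficiently. We construct a convex two-player game of dimension $O(n^3)$ in which every play either exposes an approximate fixed point of a given map of $[0,1]^n$ or has regret at least $T/(\mathrm{poly}(n)\,w^{2+O(1/\log n)})$. The same game serves for all windows from a constant up to $2^n$, and the bound survives added curvature until $w$ approaches $1/\mu$. It implies PPAD-hardness and an unconditional oracle lower bound, even for centralized algorithms.

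## 1. Introduction

Learning in a game is usually easier than learning against an adversary. The other players are learning too, so their behavior can be predicted. In smooth convex games, this reduces the external regret from order $\sqrt T$ to order $\log T$ (Farina et al., 2022).

Without convexity, external regret is out of reach, and a common substitute is the *local regret* of Hazan et al. (2017). It charges each action for its failure to be stationary for the average of the last $w$ losses, and its min-max rate is $T/w^2$. Hallak et al. (2021) extended this measure to composite problems and expressed their guarantees through the variation of the losses across a window. They then applied their method to games, where reaching a smoothed local equilibrium of accuracy $\varepsilon$ takes a window of order $\varepsilon^{-1/2}$.

In that application the game stays fixed while the window grows, and the players themselves generate the variation. Bounds that depend on variation are the usual route to fast rates in games. This suggests the following question.

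> *In a fixed game, does self-play beat $T/w^2$ once the window is long enough, and if so, how long is that?*

One might expect the answer to be polynomial in the dimension. A long window moves slowly, the present round carries only a $1/w$ share of it, and a player with few coordinates seems unable to treat that round separately from the others. We show that this expectation is wrong. Over an exponentially long range of windows, the answer is set by the curvature.

**Related work.** The $\Omega(T/w^2)$ bound of Hazan et al. (2017) uses unpredictable random signs. It does not apply to self-play, where a play with zero local regret always exists. Recent papers extend local regret to wider classes of losses (Ji et al., 2026) or compare it with dynamic regret (Hallak, 2026). We know of no earlier lower bound on how the local regret of one fixed game scales with the window.

Fast rates in games rest on optimistic predictions (Chiang et al., 2012; Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015) or on implicit, "clairvoyant" updates computed by a contraction (Piliouras et al., 2022). Our upper bounds are direct adaptations of these two ideas.

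For $w=1$, small local regret amounts to a first-order equilibrium, whose computation is hard in several settings (Daskalakis et al., 2021; Papadimitriou et al., 2023; Bernasconi et al., 2026). Lower bounds for longer plays have been obtained from the hardness of sparse or correlated equilibria (Foster et al., 2023; Anagnostides et al., 2023, 2026). Those results concern external and swap regret. We follow them in allowing one algorithm to control all players. We also use the standard imitation game, in which one player copies a point and the other copies its image under a map (see Babichenko, 2016). The new ingredient is a mechanism that makes the players solve this one-shot game many times inside a single window.

**Our contributions.** Let $\mu$ be the modulus of strong convexity of each loss in the player's own action.

- *Above the critical window.* An optimistic version of the time-smoothed prox-grad method has regret $O(1/w+T/(\mu^2w^4))$, without knowing $\mu$. If $w\ge 4/\mu$, coordinated players can achieve total regret $O(1/w)$.
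- *Below the critical window.* Our main result is a convex game, independent of $w$, in which the exponent $2$ cannot be improved without solving a hard fixed-point problem. The bound holds for windows exponentially longer than the dimension. With curvature $\mu$, it holds up to $w=\mu^{-1+o(1)}/\mathrm{poly}(n)$ within this range.
- *Consequences for efficient learning.* At curvature $w^{-1-\gamma}$, achieving regret $\mathrm{poly}(d)\,T/w^{2+\gamma}$ in dimension $d$ is PPAD-hard for every $\gamma>0$. In the oracle model, even a prefactor of $2^{d^{1/4}}$ does not help.

## 2. Problem setup

### 2.1. Statement of the problem and blanket assumptions

Player $i\in\{1,2\}$ chooses $\mathbf x^i\in\mathcal K^i$ and has loss $f^i(\mathbf x^i,\mathbf x^{-i})$. We call the game *normalized* if:

1. The sets $\mathcal K^i$ are compact and convex, and $\mathcal K=\mathcal K^1\times\mathcal K^2\subset\mathbb R^d$ has diameter at most $1$.
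2. On $\mathcal K$ we have $|f^i|\le1$ and $\|\nabla_if^i\|\le1$, where $\nabla_i$ is the gradient in the player's own action.
3. Each map $\nabla_if^i$ is $1$-Lipschitz in the joint action.

The game has *curvature* $\mu\in[0,1]$ if each $f^i$ is $\mu$-strongly convex in $\mathbf x^i$; curvature $0$ means convexity. We do not assume that the game is monotone. An oracle call returns both losses and both gradients $\nabla_if^i$ at a joint action. Unmarked norms are Euclidean.

### 2.2. Local regret in self-play

A *play* is any sequence $\mathbf x_1,\dots,\mathbf x_T\in\mathcal K$. Put $f^i_t=f^i(\cdot,\mathbf x_t^{-i})$ for $t\ge1$ and $f^i_t=0$ for $t\le0$. For a step size $\eta\in(0,1]$, the window loss and the prox residual are

$$S^i_t=\frac1w\sum_{s=t-w+1}^tf^i_s,\qquad \mathcal P^i_\eta(\mathbf y;\mathbf d)=\frac1\eta\big(\mathbf y-\operatorname{proj}_{\mathcal K^i}(\mathbf y-\eta\mathbf d)\big).$$

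Write $P^i_t=\mathcal P^i_\eta(\mathbf x^i_t;\nabla S^i_t(\mathbf x^i_t))$ and $P_t=(P^1_t,P^2_t)$. We study

$$\operatorname{Reg}_w(T)=\sum_{t=1}^T\|P_t\|^2 .$$

This is the sum of the players' local regrets in the sense of Hallak et al. (2021), with indicator functions as regularizers. Round $t$ is an $\varepsilon$-smoothed local equilibrium if $\|P^i_t\|^2\le\varepsilon$ for both players.

By Brouwer's theorem, some joint action is stationary for both players, and repeating it gives zero regret. Any obstruction in self-play is therefore computational. As in Hazan et al. (2017), the two losses may differ. If they coincide, projected gradient descent finds a nearly stationary joint action and there is no obstruction.

### 2.3. The fixed-point benchmark

We use the following known result.

**Theorem 2.1 (Hardness of fixed points).** *There are rational constants $\Lambda\ge1$ and $\epsilon_0\in(0,1)$ with the following property. Given $F:[0,1]^n\to[0,1]^n$ that is $\Lambda$-Lipschitz in the sup norm, finding $\mathbf z$ with $\|F(\mathbf z)-\mathbf z\|_\infty\le\epsilon_0$*

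1. *is PPAD-hard when $F$ is given by a circuit* (Rubinstein, 2015, Theorem 3);
2. *takes $2^{\Omega(n)}$ evaluations of $F$ for any randomized algorithm that succeeds with probability $2/3$* (Babichenko, 2016, extending Hirsch et al., 1989).

We call such an $F$ *admissible* and such a $\mathbf z$ a *solution*.

## 3. The optimistic time-smoothed prox-grad method

The method of Hallak et al. (2021) makes the next action nearly stationary for the current window. The variant below aims at the next window, using the latest loss in place of the one not yet seen.

> **Algorithm 1: Optimistic time-smoothed prox-grad descent (player $i$)**
>
> **Input.** $\mathbf x^i_1\in\mathcal K^i$, $\eta\in(0,1]$, $w\ge1$.
>
> **General step.** For $t=1,\dots,T$:
> 1. Play $\mathbf x^i_t$, observe $f^i_t$, and set $\hat S^i_{t+1}=S^i_t+(f^i_t-f^i_{t-w+1})/w$.
> 2. Set $\mathbf y\leftarrow\mathbf x^i_t$. While $\|\mathcal P^i_\eta(\mathbf y;\nabla\hat S^i_{t+1}(\mathbf y))\|>w^{-2}$, update $\mathbf y\leftarrow\operatorname{proj}_{\mathcal K^i}(\mathbf y-\eta\nabla\hat S^i_{t+1}(\mathbf y))$.
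> 3. Set $\mathbf x^i_{t+1}=\mathbf y$.

**Theorem 3.1 (Uncoupled play).** *Suppose both players of a normalized game run Algorithm 1. Each takes at most $4w^4/\eta$ inner steps per round, and $\operatorname{Reg}_w(T)\le 8T/w^2$. If the game has curvature $\mu>0$, then also*

$$\operatorname{Reg}_w(T)\le\frac{16}w+\frac{162\,T}{\mu^2w^4}.$$

For long horizons, the second bound takes over when $w$ is of order $1/\mu$. At the same point, coordination removes the dependence on $T$.

**Theorem 3.2 (Coordinated play).** *In a normalized game of curvature $\mu\ge4/w$, a play with $\operatorname{Reg}_w(T)\le9/w$ can be computed with $O(w^3\log(wT/\eta))$ oracle calls per round.*

Both proofs are in Appendix B.

## 4. A lower bound for all subcritical windows

### 4.1. Result and construction

Put $\alpha_n=12/\log_2n$.

**Theorem 4.1 (One game for all windows).** *There is a constant $C$ such that the following holds for every $n\ge C$, every admissible $F$ on $[0,1]^n$ and every $\mu\in[0,1/2]$. There is a normalized game $\Gamma_{F,\mu}$ on a cube of dimension at most $Cn^3$, with curvature $\mu$, such that:*

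1. *Each joint action lists, after a fixed rescaling, $O(n^2)$ points of $[0,1]^n$, called its candidates. An oracle call is answered by evaluating $F$ at the candidates and performing $\mathrm{poly}(n)$ arithmetic operations.*
2. *Let $\eta\in(0,1]$, and let $w$ and $T$ satisfy*
$$C\le w\le2^n,\qquad \mu\,w^{1+\alpha_n}\le n^{-C},\qquad T\ge Cw .$$
*Every play in which no candidate is a solution has*
$$\operatorname{Reg}_w(T)\ \ge\ \frac{T}{n^{C}\,w^{2+2\alpha_n}} .$$

For $w\le n^{\log_2n}$ we have $w^{2\alpha_n}\le n^{24}$, so the bound is $T/w^2$ up to a fixed polynomial in $n$.

The proof forces many rounds in which some coordinates respond to the present loss alone. On these coordinates, small residuals mean solving the imitation game for $F$. Three difficulties arise.

- The game knows neither $t$ nor $w$, so the play must keep its own time.
- Coordinates must be reused many times within a window, so convex terms must switch off old losses before they leave it.
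- Regret is a sum, so a few deliberate errors must not stop the mechanism.

We address these with a slow *engine*, which cannot rest unless it finds a solution, and a family of self-similar *clocks*, which the engine starts. We first define a *raw game* in which every coordinate ranges over $[0,1]$. Each player's loss is the sum of her engine terms and her clock losses.

Let
$$\chi(r)=\min\{1,\max\{0,r\}\},\qquad h(r)=\int_{-\infty}^r\chi(r')\,dr' .$$
Thus $h$ is convex and nondecreasing, vanishes for $r\le0$, and has slope $1$ for $r\ge1$. Fix the constants
$$\delta=\frac{\epsilon_0}{4\Lambda},\qquad K=2\Big\lceil\frac{32}{\delta^2}\Big\rceil,\qquad\beta=\frac\delta{4K},\qquad\Delta=\frac{\beta^2}{30},\qquad\theta_0=\frac\beta6,$$
and put
$$R=30(n+1),\qquad\theta_l=\theta_0(3n+3)^{-l},\qquad\lambda_l=1000^{-l}.$$

**The engine.** There are vectors $\mathbf z^1,\dots,\mathbf z^K\in[0,1]^n$. Player 1 owns those with odd index and Player 2 those with even index. Write $\mathbf z=\mathbf z^K$. The owner of $\mathbf z^1$ pays $\frac12\|\mathbf z^1-F(\mathbf z)\|^2$. For $k\ge2$, the owner of $\mathbf z^k$ pays $\frac12\|\mathbf z^k-\mathbf z^{k-1}\|^2$.

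**The clocks.** There is one clock, with its own coordinates, for each *trigger*
$$\chi\Big(\frac{z_c-q}\Delta\Big)\quad\text{or}\quad\chi\Big(\frac{1-z_c-q}\Delta\Big),\qquad c\in[n],\quad q\in\Delta\mathbb Z\cap[0,1].$$
A clock has levels $l=0,\dots,n$. The variables of level $l$ are listed below, with $j\in[n]$. The scalar ones are called *registers*, and each register $u$ has a scale $\theta_u$. Every variable has a *drive* $a\in[0,1]$, which depends only on the opponent's action.

| Variable | Owner | Scale | Drive |
|---|---|---|---|
| stopwatch $v_l$ | 1 | $\theta_l$ | $1$ |
| flag $\varphi^2_{l,j}$ | 2 | $\theta_{l+1}/10$ | $\chi(Rv_l-30j-1)\,\chi(30j+8-Rv_l)$ |
| flag $\varphi^1_{l,j}$ | 1 | $\theta_{l+1}/10$ | $\sigma^2_{l,j}$ |
| echo $o_l$ | 2 | $\theta_{l+2}$ | $\chi(4R(v_l-\frac12))$ |
| guess $\mathbf p^2_l\in[0,1]^n$ | 2 | none | $\chi(4R(v_l-\frac12))$ |
| guess $\mathbf p^1_l\in[0,1]^n$ | 1 | none | $\chi(4o_l-2)$ |

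Here the *selectors* are
$$\sigma^i_{l,j}=\chi\Big(4\big(\varphi^i_{l,j}-\max_{j<j'\le n+1}\varphi^i_{l,j'}\big)-2\Big),\qquad\varphi^i_{l,n+1}:=0 .$$
A selector is positive only if its flag exceeds every later flag by more than $1/2$. Hence at most one selector per player and level is positive. It equals $1$ if its flag is at least $7/8$ and all later flags are at most $1/8$.

A *node* of depth $l$ is a string $\nu=(j_0,\dots,j_{l-1})\in[n]^l$. Nodes of equal depth are ordered lexicographically, and the children of $\nu$ are written $\nu j$. Define the *gate* and the *expiry* of $\nu$ for player $i$ by
$$\psi^i_\nu=\psi^i_\varnothing\prod_{m<l}\sigma^i_{m,j_m},\qquad D^i_\nu=\sum_{m<l}\varphi^i_{m,j_m+1},$$
where $\psi^1_\varnothing=1$ and $\psi^2_\varnothing$ is the trigger. The targets of the guesses are $\boldsymbol\xi^1_l=F(\mathbf p^2_l)$ and $\boldsymbol\xi^2_l=\mathbf p^1_l$. Player $i$'s loss in the clock is

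$$\sum_{l=0}^n\lambda_l\Bigg[\sum_u\theta_u\Big(\frac{u^2}2+u\Big)+\sum_{\nu\in[n]^l}\psi^{-i}_\nu\bigg(\sum_ua_u\,h\big(3-u-8D^i_\nu\big)+a_{\mathbf p^i_l}\,h\Big(2+\frac{\|\mathbf p^i_l-\boldsymbol\xi^i_l\|^2}n-8D^i_\nu\Big)\bigg)\Bigg],\tag{1}$$

where $u$ ranges over her registers of level $l$. The candidates are $\mathbf z$ and the vectors $\mathbf p^2_l$ of all clocks. The game $\Gamma_{F,\mu}$ is the raw game, rescaled to be normalized, with $\frac\mu2\|\mathbf x^i\|^2$ added to player $i$'s loss.

In (1), the opponent's gate stamps each term with a node. The term acts fully while $D^i_\nu\le1/8$ and vanishes once $D^i_\nu\ge1/2$. A player therefore discards all losses stamped with a node by raising the flag of its next sibling. The stopwatch of one level raises the flags in order, and each flag starts a new run of the stopwatch one level down. Eventually a stopwatch is fast enough to single out one round.

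### 4.2. Implications for efficient learning

Fix $\gamma\in(0,1]$, an integer $k\ge1$ and $\eta\in(0,1]$. Given $w$, $T$ and a normalized game of curvature at least $w^{-1-\gamma}$, consider the task of producing a play with

$$\operatorname{Reg}_w(T)\le\Phi(d)\Big(\frac T{w^{2+\gamma}}+w^k\Big).\tag{2}$$

**Corollary 4.2 (No acceleration below the critical window).**

1. *For $\Phi(d)=d^k$, this task is PPAD-hard, even with $w$ and $T$ written in unary.*
2. *For $\Phi(d)=2^{d^{1/4}}$, no randomized algorithm making at most $\Phi(d)(wT)^k$ oracle calls achieves (2) in expectation on all such games.*

At curvature $w^{-1+\gamma}$, by contrast, Algorithm 1 achieves (2) with constant $\Phi$. The threshold $\mu=w^{-1}$ is thus sharp in the exponent. The proofs are in Appendix C.

## 5. Conclusions and future work

The critical window for self-play is the inverse curvature, up to polynomial factors in the dimension and a vanishing loss in the exponent. Without curvature, the adversarial exponent persists in one convex game for exponentially long windows, although external regret in the same game admits logarithmic rates.

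Our games are general-sum, and we do not know whether the same bound holds for non-convex zero-sum games. We also do not know whether the factor $w^{2\alpha_n}$ can be removed.

## Appendix A. Fundamental properties

We omit the player index here. Since projections are nonexpansive,
$$\|\mathcal P_\eta(\mathbf y;\mathbf d)-\mathcal P_\eta(\mathbf y;\mathbf d')\|\le\|\mathbf d-\mathbf d'\|.\tag{3}$$
We also need two standard error bounds.

**Lemma A.1.** *Let $S$ be $1$-smooth and $\mu$-strongly convex on the feasible set, with $0<\mu\le1$ and minimizer $\mathbf y^*$. Then $\|\mathbf y-\mathbf y^*\|\le3\|\mathcal P_\eta(\mathbf y;\nabla S(\mathbf y))\|/\mu$.*

*Proof.* Let $P$ be the residual and $\mathbf y^+=\mathbf y-\eta P$. The projection inequality gives $\langle\nabla S(\mathbf y)-P,\mathbf y^+-\mathbf y^*\rangle\le0$. By strong convexity and the optimality of $\mathbf y^*$,
$$\mu\|\mathbf y^+-\mathbf y^*\|^2\le\langle\nabla S(\mathbf y^+)-\nabla S(\mathbf y)+P,\ \mathbf y^+-\mathbf y^*\rangle\le2\|P\|\,\|\mathbf y^+-\mathbf y^*\|.$$
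The claim follows because $\|\mathbf y-\mathbf y^+\|\le\|P\|$. ∎

**Lemma A.2.** *Let the feasible set be a unit cube. Let $u$ be a coordinate of $\mathbf y$, and suppose the corresponding coordinate of $\mathbf d$ equals $m(u-u^\circ)$, with $0<m\le1$ and $u^\circ\in\mathbb R$. Then $|u-\chi(u^\circ)|\le\|\mathcal P_\eta(\mathbf y;\mathbf d)\|/m$.*

*Proof.* The map $G(r)=\chi(r-\eta m(r-u^\circ))$ is $(1-\eta m)$-Lipschitz and fixes $\chi(u^\circ)$. Hence $\eta m|u-\chi(u^\circ)|\le|u-G(u)|\le\eta\|\mathcal P_\eta(\mathbf y;\mathbf d)\|$. ∎

## Appendix B. Proofs of Section 3

**Proof of Theorem 3.1.** The function $\hat S^i_{t+1}$ is an average of $w$ losses, some possibly zero. It is therefore $1$-smooth and bounded by $1$. Each inner step lowers it by at least $\eta w^{-4}/2$ (Beck, 2017, Lemma 10.4), which bounds the number of steps.

We have $S^i_{t+1}-\hat S^i_{t+1}=(f^i_{t+1}-f^i_t)/w$. By (3) and the stopping rule,
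$$\|P^i_{t+1}\|\le\frac1{w^2}+\frac{\|\mathbf x^{-i}_{t+1}-\mathbf x^{-i}_t\|}w\le\frac2w.\tag{4}$$
Also $\|P^i_1\|\le1/w$. This proves the first bound.

Now let $\mu>0$ and $t\ge w+1$. Both $\hat S^i_t$ and $\hat S^i_{t+1}$ are $\mu$-strongly convex. Their difference is $(2f^i_t-f^i_{t-1}-f^i_{t-w+1})/w$, whose gradient has norm at most $2/w$. Their minimizers are thus within $2/(\mu w)$ of each other. Lemma A.1 gives
$$\|\mathbf x^i_{t+1}-\mathbf x^i_t\|\le\frac2{\mu w}+\frac6{\mu w^2}\le\frac8{\mu w}.$$
By (4), $\|P^i_{t+1}\|\le9/(\mu w^2)$. The first $w+1$ rounds contribute at most $8(w+1)/w^2\le16/w$. ∎

**Proof of Theorem 3.2.** Note that $w\ge4$, since $\mu\le1$. For $t\ge w$, define an operator on $\mathcal K$ by
$$\Psi_t(\mathbf x)=\frac1w\Big(\nabla_if^i(\mathbf x)+\sum_{s=t-w+1}^{t-1}\nabla f^i_s(\mathbf x^i)\Big)_{i=1,2}.$$
If $\mathbf x_t=\mathbf x$ is played, then $P_t$ is the residual of $\mathbf x$ along $\Psi_t(\mathbf x)$. The operator is $\sqrt2$-Lipschitz and strongly monotone with modulus $((w-1)\mu-\sqrt2)/w\ge1/w$. Hence the map
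$$\mathbf x\mapsto\operatorname{proj}_{\mathcal K}\big(\mathbf x-\Psi_t(\mathbf x)/(2w)\big)$$
contracts squared distances by the factor $1-1/(2w^2)$. The residual vanishes at its fixed point and is $(4/\eta)$-Lipschitz in $\mathbf x$. So $O(w^2\log(wT/\eta))$ iterations, each costing $O(w)$ calls, give $\|P_t\|^2\le1/(wT)$.

Choose $\mathbf x_1$ arbitrarily. For $2\le t<w$, the function $\frac w{t-1}S^i_{t-1}$ is $1$-smooth and $\mu$-strongly convex. Apply the same iteration to its gradient. Within the same budget, this finds $\mathbf x^i_t$ with residual at most $1/w$ for $S^i_{t-1}$. Then $\|P^i_t\|\le2/w$ by (3), so the rounds $t<w$ contribute at most $8/w$. ∎

## Appendix C. Proofs of Section 4

Throughout, $n$ exceeds a sufficiently large absolute constant.

**Lemma C.1 (Regularity).** *The raw game has dimension $O(n^3)$, and each loss is convex in its owner's action. The losses, the gradients $\nabla_if^i$, and the Lipschitz constants of these gradients are bounded by a fixed polynomial in $n$. Part 1 of Theorem 4.1 holds for this game.*

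*Proof.* There are $O(n)$ clocks, each with $(n+1)(4n+2)$ coordinates. In (1), the gates, drives and targets depend only on the opponent, and the gates and drives are nonnegative. Every argument of $h$ is convex in the owner's action. This proves convexity.

A gate is a product of at most $n+1$ functions that take values in $[0,1]$ and are $O(1)$-Lipschitz. The drives are $O(n)$-Lipschitz, $h'=\chi$, and $F$ is $\Lambda\sqrt n$-Lipschitz in the Euclidean norm. So the term belonging to any one node satisfies the asserted polynomial bounds.

At any joint action, at most one gate per player, clock and depth is nonzero. When two actions are compared, each sum over $\nu$ therefore has at most two relevant terms, and the bounds pass to the whole loss. The node with nonzero gate is found level by level from the selectors, which gives the evaluation procedure. ∎

### C.1. Starting a clock

Fix $\eta\in(0,1]$, a window $10/\theta_0\le w\le2^n$, and a play of the raw game in which no candidate is a solution. A real interval stands for the rounds it contains. Put
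$$e_t=w\|P_t\|,\qquad\tau_l=\theta_lw .$$
Let $L$ be the largest integer with $\tau_L\ge10$. Then
$$10\le\tau_L<R\le60n,\qquad L\le\frac{\log_2w}{\log_2n}\le n.\tag{5}$$
A set of rounds is *$l$-accurate* if $e_t\le\lambda_l\tau_ln^{-6}$ throughout it. A round is *silent* for a clock if, in both players' losses (1), every product of a gate with a drive vanishes in that round.

**Lemma C.2 (Ignition).** *Let $\mathcal B$ be a $0$-accurate block of $(2K+1)w$ consecutive rounds. There are a clock and a round $t_*\ge w$, with $(t_*-w,t_*+3\tau_0]\subset\mathcal B$, such that the rounds in $(t_*-w,t_*]$ are silent and the trigger equals $1$ on $[t_*+0.9\tau_0,\ t_*+3\tau_0]$.*

*Proof.* Write $\mathcal B=(t^+-2Kw,\ t^++w]$. Let $\pi$ be the law of a sum of $K$ independent uniform variables on $\{0,\dots,w-1\}$. For $t^+-K(w-1)\le t\le t^++w$, set
$$\tilde{\mathbf z}_t=\sum_s\pi_sF(\mathbf z_{t-s}).$$
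By Lemma A.2 with $m=1$, each engine vector is within $\theta_0n^{-6}$, in the sup norm, of the window average of the vector it copies. Composing the $K$ averages gives
$$\|\mathbf z_t-\tilde{\mathbf z}_t\|_\infty\le K\theta_0n^{-6}\le\Delta .$$

*Some coordinate moves.* Since $\mathbf z_{t^+}$ is not a solution,
$$4\Lambda\delta=\epsilon_0<\Delta+\Lambda\Big(2\Delta+\max_{0\le s\le K(w-1)}\|\tilde{\mathbf z}_{t^+-s}-\tilde{\mathbf z}_{t^+}\|_\infty\Big).$$
As $\Delta\le\delta$, the maximum exceeds $\delta$. Hence there are $c\in[n]$ and $t^-\in[t^+-K(w-1),t^+)$ such that one of the sequences $\zeta_t=\tilde z_{t,c}$ and $\zeta_t=1-\tilde z_{t,c}$ satisfies $\zeta_{t^+}-\zeta_{t^-}\ge\delta$.

*It moves slowly.* The law $\pi$ is unimodal, and $\max_s\pi_s\le2/(w\sqrt K)$ (Mattner and Roos, 2008, Remark (e) and inequality (5)). Since $F$ takes values in the unit cube,
$$|\zeta_t-\zeta_{t-1}|\le\sum_s(\pi_s-\pi_{s-1})_+=\max_s\pi_s\le\frac\delta{4w}.$$
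Moreover, $\zeta$ is a twice-iterated window average of a sequence $y$ with values in $[0,1]$. Hence
$$|\zeta_t-2\zeta_{t-1}+\zeta_{t-2}|=\frac{|y_t-2y_{t-w}+y_{t-2w}|}{w^2}\le\frac2{w^2}.$$

*It crosses a threshold.* Consider the running maximum of $\zeta$ from $t^-$ onward. It gains at most $\delta/2$ in the first $2w$ rounds and at least $\delta$ by round $t^+$. So at some $t_*\in(t^-+2w,t^+]$ it gains at least $\delta/(2Kw)=2\beta/w$. Thus
$$\zeta_t\le\zeta_{t_*}\ \text{ on }[t^-,t_*],\qquad\zeta_{t_*}-\zeta_{t_*-1}\ge2\beta/w .$$
By the bound on second differences, the increments stay at least $\beta/w$ up to time $t_*+\beta w/2=t_*+3\tau_0$. On $[t_*+0.9\tau_0,\ t_*+3\tau_0]$ we therefore have
$$\zeta_t\ge\zeta_{t_*}+0.15\beta^2\ge\zeta_{t_*}+4\Delta .$$
Pick $q\in\Delta\mathbb Z$ in $[\zeta_{t_*}+\Delta,\ \zeta_{t_*}+2\Delta]$. The last display shows that $q\le1$. The corresponding trigger is $0$ on $[t^-,t_*]$ and $1$ on the required interval.

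*The preceding window is silent.* All of Player 2's gates in this clock vanish on $(t_*-2w,t_*]$. For $t\in(t_*-w,t_*]$, Player 1's window loss in the clock thus consists only of the terms $\lambda_l\theta_u(u^2/2+u)$. By Lemma A.2, her registers of level $0$ are at most $Rn^{-6}$. So her selectors of level $0$ vanish, and with them all her gates of positive depth. The drives that depend on $v_0$ vanish too. ∎

### C.2. Running a clock

Fix this clock and $t_*$. Since $3\tau_0\le w$, the window of any $t\in(t_*,t_*+3\tau_0]$ consists of $(t_*,t]$ and some silent rounds.

**Definition C.1 (Active node).** A node $\nu$ of depth $l\le L$ is *active* on $I=(t_0,t_0+3\tau_l]\subset(t_*,t_*+3\tau_0]$, with $t_0$ real, if the following hold for both players.

- **(A1)** $\psi^i_\nu=0$ on $(t_*,t_0]$, and $\psi^i_\nu=1$ on $[t_0+0.9\tau_l,\ t_0+3\tau_l]$.
- **(A2)** $\psi^i_{\nu'}=0$ on $(t_*,\ t_0+3\tau_l]$ for every $\nu'>\nu$.
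- **(A3)** In every round $t\in I$ with $\psi^i_\nu(t)>0$, we have $D^i_\nu\le l/(8n)$ and $D^i_{\nu'}\ge1/2$ for every $\nu'<\nu$.

By Lemma C.2, the root is active with $t_0=t_*$. We call player $i$ *attentive* in round $t\in I$ if $\psi^i_\nu(t)>0$. For a variable $u$ of level $l$ owned by player $i$, define its *input* and *count* by
$$A_u(s)=\psi^{-i}_\nu(s)\,a_u(s),\qquad N_u(t)=\sum_{t_0<s\le t}A_u(s).$$

**Lemma C.3 (Registers count their input).** *Let $\nu$, of depth $l$, be active on an $l$-accurate interval $I$. Let player $i$ be attentive in round $t\in I$.*

**(a)** *Each of her registers $u$ of level $l$ satisfies*
$$\Big|u(t)-\chi\Big(\frac{N_u(t)+b_u(t)}{\theta_uw}-1\Big)\Big|\le n^{-3}.$$
*Here $b_u(t)=0$ unless $u=\varphi^i_{l,j+1}$ with $1\le j<n$. In that case*
$$0\le b_u(t)\le\tfrac1{31}\,\#\{s\in(t_*,t]:\psi^{-i}_{\nu j}(s)>0\}.$$

**(b)** *If her guess $\mathbf p=\mathbf p^i_l$ has $N_{\mathbf p}(t)>0$, then*
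$$\Big\|\mathbf p(t)-\frac1{N_{\mathbf p}(t)}\sum_{t_0<s\le t}A_{\mathbf p}(s)\,\boldsymbol\xi^i_l(s)\Big\|_\infty\le\frac{\tau_l}{2n^5N_{\mathbf p}(t)}.$$

**(c)** *There is a real number $t_1\in[t_0+0.9\tau_l,\ t_0+1.9\tau_l]$, independent of $t$, such that*
$$\big|v_l(t)-\chi\big((t-t_1)/\tau_l\big)\big|\le n^{-3}$$
*whenever Player 1 is attentive.*

*Proof.* In the gradient of $S^i_t$, the gates, drives and targets are evaluated in the rounds $s$ of the window. The player's own variables are evaluated in round $t$.

Consider the $h$-terms of level at least $l$, and classify their nodes by the prefix $\nu'$ of length $l$. Silent rounds contribute nothing. If $\nu'>\nu$, the gate vanishes by (A2). If $\nu'<\nu$, the expiry is at least $1/2$ by (A3), so the argument of $h$ is negative and $h'=0$. Only $\nu$ and its descendants remain, and by (A1) only the rounds $s\in(t_0,t]$. In the terms of $\nu$ itself, $D^i_\nu\le1/8$, so $h'=1$.

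For a register $u$ of level $l$, it follows that
$$\partial_uS^i_t=\lambda_l\theta_u\Big(u+1-\frac{N_u(t)+b_u(t)}{\theta_uw}\Big),$$
where $-\lambda_lb_u(t)/w$ is the contribution of the deeper levels. Those levels involve $u$ only if $u=\varphi^i_{l,j+1}$, and then only through nodes with prefix $\nu j$.

In each round, a level $m>l$ has at most one nonzero gate and three nonzero drives in player $i$'s loss. Each resulting term has derivative in $[-8\lambda_m,0]$. Since $24\sum_{m>l}\lambda_m/\lambda_l\le24/999<1/31$, the bound on $b_u$ follows. Lemma A.2 now proves (a), because
$$\frac{e_t}{\lambda_l\theta_uw}\le\frac{\tau_l}{n^6\tau_{l+2}}=\frac{9(n+1)^2}{n^6}\le n^{-3}.$$

For the guess,
$$\nabla_{\mathbf p}S^i_t=\frac{2\lambda_l}{nw}\sum_{t_0<s\le t}A_{\mathbf p}(s)\big(\mathbf p(t)-\boldsymbol\xi^i_l(s)\big).$$
Lemma A.2 with $m=2\lambda_lN_{\mathbf p}(t)/(nw)\le1$ gives (b).

The input of the stopwatch is $\psi^2_\nu$. By (A1), there is $t'\in[t_0-1,\ t_0+0.9\tau_l]$ such that $N_{v_l}(t)=t-t'$ for all $t\in I$ with $t\ge t_0+0.9\tau_l$. In earlier rounds of $I$, both $N_{v_l}(t)$ and $t-t'$ are at most $0.9\tau_l+1\le\tau_l$. So (c) follows from (a) with $t_1=t'+\tau_l$. ∎

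By (A1), both gates of $\nu$ equal $1$ on $[t_1,t_1+\tau_l]$.

**Lemma C.4 (Subdivision).** *If a node of depth $l<L$ is active on an $l$-accurate interval $I$, then its $n$ children are active on pairwise disjoint subintervals of $I$.*

*Proof.* Put $\rho=\tau_{l+1}/10\ge1$. Then $\tau_l=R\rho$, and every flag $u$ of level $l$ has $\theta_uw=\rho$. For $j\in[n]$, let
$$r_j=t_1+30j\rho,\qquad I_j=(r_j,\ r_j+30\rho].$$
These intervals are disjoint, have length $3\tau_{l+1}$, and lie in $(t_1,t_1+\tau_l]$. By Lemma C.3(c) and $Rn^{-3}\le1$,

$$\text{the input of }\varphi^2_{l,j}\text{ is }0\text{ on }(t_0,r_j]\text{ and }1\text{ on }[r_j+3\rho,\ r_j+6\rho].\tag{6}$$

*Flags do not rise early.* We show by induction on $j$ that

$$\varphi^i_{l,j}(t)\le n^{-3}\quad\text{whenever }t\le r_j\text{ and player }i\text{ is attentive}.\tag{7}$$

Together with (A1), this implies

$$\psi^i_{\nu j}=0\quad\text{on }(t_*,r_j].\tag{8}$$

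For $j=1$, the term $b_u$ is zero. For $j>1$, apply (8) to $j-1$: up to time $r_j$, the gates of that child can be positive only in $I_{j-1}$. This interval has at most $31\rho$ rounds, so $b_u\le\rho$ for both flags $\varphi^i_{l,j}$.

Player 2's flag has count zero by (6). Lemma C.3(a) thus gives (7) and (8) for $i=2$. The input of Player 1's flag is $\psi^2_{\nu j}$, so its count is also zero. This gives the case $i=1$.

*Flags rise on time.* A closed interval of length $3\rho$ contains at least $2\rho$ rounds. By (6), Lemma C.3(a) and $b_u\ge0$, we have $\varphi^2_{l,j}\ge1-n^{-3}$ from time $r_j+6\rho$ to the end of $I$. The later flags obey (7), so $\psi^2_{\nu j}=1$ on $[r_j+6\rho,\ r_j+30\rho]$.

The same count then gives $\varphi^1_{l,j}\ge1-n^{-3}$ from time $r_j+9\rho$ to the end of $I$. Hence $\psi^1_{\nu j}=1$ on $[r_j+9\rho,\ r_j+30\rho]$.

*The child $\nu j$ is active on $I_j$.* Since $9\rho=0.9\tau_{l+1}$, we have proved (A1). Property (A2) follows from (A2) for $\nu$ and from (8) for the later siblings.

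For (A3), suppose $t\in I_j$ and $\psi^i_{\nu j}(t)>0$. Then player $i$ is attentive for $\nu$, and (7) gives
$$D^i_{\nu j}=D^i_\nu+\varphi^i_{l,j+1}\le\frac l{8n}+n^{-3}\le\frac{l+1}{8n}.$$
Children of nodes $\nu'<\nu$ inherit an expiry of at least $1/2$. An earlier sibling $\nu j'$ has expiry at least $\varphi^i_{l,j'+1}$. If $j'+1=j$, this flag exceeds $1/2$ because $\sigma^i_{l,j}>0$. If $j'+1<j$, it has already risen to at least $1-n^{-3}$. ∎

**Lemma C.5 (The last level).** *No node of depth $L$ is active on an $L$-accurate interval.*

*Proof.* Suppose one is. Let $A_1(t)$ and $A_2(t)$ be the inputs of $\mathbf p^1_L$ and $\mathbf p^2_L$. The echo $o_L$ also has input $A_2$. For the echo, $\theta_uw=\kappa:=\tau_{L+2}$, and (5) gives
$$\frac1{4n^2}\le\kappa\le\frac4n.$$

Put $y_t=4R\big(\chi((t-t_1)/\tau_L)-\frac12\big)$. By Lemma C.3(c), $4R(v_L(t)-\frac12)$ is within $1$ of $y_t$ whenever Player 1 is attentive.

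Let $t^\circ$ be the first round with $y_t>-1$. Since $\tau_L\ge10$, both $t^\circ$ and $t^\circ+1$ lie in $(t_1,t_1+\tau_L]$, where both gates equal $1$. We have $A_2=0$ before $t^\circ$. Lemma C.3(a), applied to the echo, then gives $A_1=0$ before $t^\circ$.

Next, $y_{t^\circ+1}=y_{t^\circ}+4R/\tau_L>3$, so $A_2(t^\circ+1)=1$. In that round the echo has count at least $1\ge2\kappa$. Hence $A_1(t^\circ+1)=1$ as well.

We choose a round $t$ as follows.

- If $A_1(t^\circ)\ge1/n$, then $o_L(t^\circ)>1/2$. Lemma C.3(a) forces $A_2(t^\circ)>\kappa$. Take $t=t^\circ$.
- Otherwise $o_L(t^\circ)<3/4$. Lemma C.3(a) forces $A_2(t^\circ)<2\kappa\le8/n$. Take $t=t^\circ+1$.

In either case, for both players,
$$A_i(t)\ge\frac1{4n^2},\qquad\sum_{t_0<s<t}A_i(s)\le\frac8n\,A_i(t).$$
The weighted average in Lemma C.3(b) is therefore within $8/n$ of $\boldsymbol\xi^i_L(t)$. Using (5), we obtain
$$\|\mathbf p^i_L(t)-\boldsymbol\xi^i_L(t)\|_\infty\le\frac8n+\frac{120}{n^2}\le\frac{\epsilon_0}2 .$$
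So $\mathbf p^2_L(t)$ is within $\epsilon_0/2$ of $\mathbf p^1_L(t)$, which is within $\epsilon_0/2$ of $F(\mathbf p^2_L(t))$. The candidate $\mathbf p^2_L(t)$ is a solution, a contradiction. ∎

### C.3. Summing the residuals

**Proof of Theorem 4.1.** We claim that a node of depth $l$ that is active on $I$ satisfies
$$\sum_{t\in I}e_t^2\ge n^{L-l}\lambda_L^2\,n^{-12}.\tag{9}$$
We use downward induction on $l$. If $I$ is not $l$-accurate, a single round has $e_t^2>\lambda_l^2\tau_l^2n^{-12}$. This suffices because $\lambda_l\ge\lambda_L$ and $\tau_l\ge n^{L-l}$. If $I$ is $l$-accurate, then $l<L$ by Lemma C.5. Adding (9) over the $n$ children supplied by Lemma C.4 completes the induction.

Every block of $(2K+1)w$ consecutive rounds satisfies (9) with $l=0$. If the block is not $0$-accurate, a single round suffices as before. Otherwise Lemma C.2 provides an active root inside it.

By (5), we have $(6n)^L\ge\tau_0/\tau_L\ge\theta_0w/(60n)$ and $(6\cdot10^6)^L\le2^{24L}\le w^{2\alpha_n}$. Hence
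$$n^L\lambda_L^2=\frac{(6n)^L}{(6\cdot10^6)^L}\ge\frac{\theta_0\,w^{1-2\alpha_n}}{60n}.$$
For $T\ge(2K+1)w$, the play contains at least $T/((4K+2)w)$ disjoint blocks. So in the raw game, for every $\eta\in(0,1]$,
$$\operatorname{Reg}_w(T)=\frac1{w^2}\sum_{t=1}^Te_t^2\ge\frac{\theta_0}{60(4K+2)}\cdot\frac T{n^{13}\,w^{2+2\alpha_n}}.\tag{10}$$

*Normalization.* Let $Q\ge2$ be a fixed power of $n$ that is at least twice each bound in Lemma C.1. Replace the unit cube by $[0,n^{-2}]^d$ and each loss by $f^i(n^2\mathbf x)/(Qn^4)$. The new cube has diameter at most $1$ and lies in the unit ball. The losses, their gradients $\nabla_if^i$, and the Lipschitz constants of these gradients are now at most $1/2$.

The new residual with step $\eta$ equals the raw residual with step $\eta/Q$, divided by $Qn^2$. Hence (10) gives regret at least $n^{-C'}T/w^{2+2\alpha_n}$, for an absolute constant $C'$.

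*Curvature.* Add $\frac\mu2\|\mathbf x^i\|^2$ to player $i$'s loss to obtain $\Gamma_{F,\mu}$. This game is normalized, has curvature $\mu$, and does not depend on $w$, $T$ or $\eta$. By (3), each $P_t$ changes by at most $\mu$. The triangle inequality gives
$$\sqrt{\operatorname{Reg}_w(T)/T}\ \ge\ n^{-C'/2}w^{-1-\alpha_n}-\mu .$$
If $C\ge C'+1$, the hypothesis on $\mu$ makes the second term at most half of the first. Enlarging $C$ to cover the constants above completes the proof. ∎

**Proof of Corollary 4.2.** Given an admissible $F$, choose $w$ as specified below, $T=w^{k+3}$, and a rational $\mu\in[w^{-1-\gamma},2w^{-1-\gamma}]$. Consider the game $\Gamma_{F,\mu}$.

The right side of (2) is at most $2\Phi(d)T/w^{2+\gamma}$. For large $n$ we have $2\alpha_n\le\gamma/2$. Suppose that
$$\Phi(d)\,n^Cw^{-\gamma/2}\to0\qquad(n\to\infty).\tag{11}$$
Then $\mu w^{1+\alpha_n}\le n^{-C}$ for large $n$. Moreover, the right side of (2) is a vanishing fraction of the lower bound in Theorem 4.1.

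For part 1, take $w=n^A$ with an integer $A>2(C+3k)/\gamma$. Then (11) holds, and the game, $w$ and $T$ all have polynomial size. Any play satisfying (2) has a solution among its $O(n^2T)$ candidates, and we find it by checking them all. Theorem 2.1 gives PPAD-hardness.

For part 2, take $w=2^{\lceil n^{0.9}\rceil}$. Since $d^{1/4}=O(n^{3/4})$, condition (11) again holds. By Markov's inequality, the algorithm's play has a solution among its candidates with probability $1-o(1)$. Simulating its oracle calls and checking the candidates takes $2^{o(n)}$ evaluations of $F$. This contradicts Theorem 2.1. ∎
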